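# Approximate Monotone DAG Faithfulness: A Consistent but Costly Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering and Meek (2003) show that monotone DAG faithfulness (MDF), the assumption that mutual information is monotone in the set of active paths, contradicts faithfulness on every directed acyclic graph (DAG) that has a chain. In this paper, we show that their theorem cannot be strengthened to tolerate any multiplicative error. For every DAG and every $\varepsilon>0$, a positive-measure set of faithful discrete distributions, on sufficiently large state spaces, satisfies every MDF inequality to within a factor $1+\varepsilon$. In these distributions, information is even within that factor of a weighted sum over the active paths.

We also determine what the relaxation costs and what it gains. On the worst $n$-variable DAGs, the best attainable ratio of the weakest dependence to the strongest is $\varepsilon^{\Theta(n^2)}$ as $\varepsilon\to0$. Under the weighted-sum assumption, with a definition of active path in which colliders may be ancestors of the endpoints, the structure can be learned with $O(n^4)$ calls to an information oracle if $\varepsilon\le 1/(2n)$. No polynomial number of calls suffices if $\varepsilon=\omega(\log^2 n/n)$.

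## 1 Introduction

It is tempting to picture information as flowing along the active paths of a Bayesian network. Cheng, Greiner, Kelly, Bell and Liu (2002) turned this picture into the MDF assumption and based an $O(n^4)$ learning algorithm on it. Chickering and Meek (2003, 2006), hereafter CM, proved that MDF and faithfulness can hold together only on very simple structures. They asked whether some other connection between active paths and information, perhaps using a different definition of active path, could support efficient learning.

In this paper, we allow each MDF inequality to fail by a factor $1+\varepsilon$. Our main result is that, for discrete variables with sufficiently many states, the incompatibility then disappears on every DAG, however small $\varepsilon$ is. What remains of it is quantitative: on some DAGs the relaxed assumption forces a dependence that is at most $\varepsilon^{\lfloor n(n-1)/6\rfloor-1}$ times the strongest one. Our construction matches this exponent to within a factor $3/2+o(1)$. We also give a positive answer to the algorithmic part of the question of CM, using a stronger, additive assumption that is still compatible with faithfulness on every DAG.

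Several earlier results are related. Chaudhuri and Richardson (2003) order partial correlations by the structure of d-connecting paths in singly connected Gaussian networks. Drton, Henckel, Hollering and Misra (2024) study when one small partial correlation forces another, and Uhler, Raskutti, Bühlmann and Yu (2013) show that nearly unfaithful Gaussian distributions can occupy a large volume. On the algorithmic side, Chickering, Heckerman and Meek (2004) prove that learning is NP-hard with an information oracle for bounded conditioning sets, using distributions with hidden variables. Franquesa Monés, Zhang and Uhler (2026) show that $n^{O(s)}$ independence tests suffice and $2^{\Omega(s)}$ are needed, where $s$ is the size of the largest undirected clique of the essential graph. Under our additive assumption, the upper bound does not depend on $s$. Our lower bounds allow exact, unrestricted information queries and use no hidden variables.

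Section 2 defines the relaxed assumptions, and Section 3 examines their consequences for learning. Section 4 proves that they are compatible with faithfulness and determines their cost. Section 5 discusses what remains open.

## 2 Background

We follow the notation of CM. A DAG $\mathcal G$ has $n$ variables, which are finite-valued except in Proposition 1. Bold letters denote sets, and $Inf_p(X;Y|\mathbf Z)$ is conditional mutual information in bits. In such expressions $X$ and $Y$ are distinct and lie outside $\mathbf Z$. We write $\mathbf{An}(\mathbf Z)$ for the ancestors of $\mathbf Z$, including $\mathbf Z$ itself.

### 2.1 Active Paths and Faithfulness

A *path* is a sequence of consecutively adjacent variables. It is *simple* if no variable repeats, and we identify it with its reversal. An interior position is a *collider* if both of its edges point into it. All other positions, including the endpoints, are *non-colliders*.

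**Definition 1 (Active Paths)** *Consider a path between $X$ and $Y$ that has no non-collider in $\mathbf Z$. Given $\mathbf Z$, the path is*

- compound active *if every collider is in $\mathbf{An}(\mathbf Z)$;*
- simple active *if it is simple and compound active;*
- ancestral active *if it is simple and every collider is in $\mathbf{An}(\mathbf Z\cup\{X,Y\})$.*

We denote the three sets of paths by $Active^c$, $Active^s$ and $Active^a$. The first two definitions are those of CM. The third is a path form of the moralization criterion of Lauritzen, Dawid, Larsen and Leimer (1990). The three sets are either all empty or all non-empty, as also follows from Lemma 3 and Proposition 2 below. When they are empty, $X$ and $Y$ are *d-separated* by $\mathbf Z$.

Following outgoing edges along a path always leads to a collider or an endpoint. This gives the following fact.

**Fact 1** *Under each definition, every variable on an active path between $X$ and $Y$ given $\mathbf Z$ is in $\mathbf{An}(\mathbf Z\cup\{X,Y\})$.*

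A distribution is *Markov* if every d-separation yields an independence, and *faithful* if the converse holds. $\mathbf{Perfect}(\mathcal G)$ is the set of distributions with both properties. Faithfulness need only be checked for pairs of single variables. Two DAGs are *equivalent* if they have the same d-separations.

CM say that $\mathcal G$ *has a chain* if two non-adjacent variables are joined by a two-edge path with no collider. Their theorem states that in this case no member of $\mathbf{Perfect}(\mathcal G)$ satisfies MDF, under either the simple or the compound definition.

### 2.2 Approximate Monotonicity and Additivity

**Definition 2 ($\varepsilon$-Monotone)** *Under a given definition of active path, $p$ is $\varepsilon$-monotone with respect to $\mathcal G$ if*
$$Active(X;Y|\mathbf Z)\subseteq Active(X;Y|\mathbf Z')\ \Rightarrow\ Inf_p(X;Y|\mathbf Z)\le(1+\varepsilon)\,Inf_p(X;Y|\mathbf Z').$$

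MDF is the case $\varepsilon=0$. The simple version implies the compound version, because $Active^s$ consists of the simple members of $Active^c$.

**Definition 3 ($\varepsilon$-Additive)** *Under the simple or the ancestral definition, $p$ is $\varepsilon$-additive with respect to $\mathcal G$ if the simple paths $\pi$ can be given weights $w(\pi)\ge0$ such that, for all $X$, $Y$ and $\mathbf Z$,*
$$w\big(Active(X;Y|\mathbf Z)\big)\le Inf_p(X;Y|\mathbf Z)\le(1+\varepsilon)\,w\big(Active(X;Y|\mathbf Z)\big).$$
*Here the weight of a set of paths is the sum of the weights of its members.*

An $\varepsilon$-additive distribution is $\varepsilon$-monotone under the same definition of active path.

We build distributions from mutually independent *components*. Each variable stores some of the random bits of each component, and its value is the tuple of everything it stores.

**Fact 2** *Entropies and conditional mutual informations add over independent components.*

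## 3 Learning from Approximately Additive Information

In this section, an algorithm has an oracle that returns $Inf_p(\mathbf X;\mathbf Y|\mathbf Z)$ exactly, for any sets. It *succeeds* if it outputs a DAG equivalent to the generative one. The lemmas used here and in Section 4 are proved in the appendix.

### 3.1 Why Learning is Easy for Small Error

It suffices to find a separating set for every non-adjacent pair. Under faithfulness, these sets determine the adjacencies and v-structures, and hence the equivalence class (Verma and Pearl, 1991).

Fix $X$ and $Y$, and write $I(\mathbf Z)=Inf_p(X;Y|\mathbf Z)$. Given $\mathbf Z$, call the variables outside $\mathbf Z\cup\{X,Y\}$ *candidates*. A set $\mathbf T$ of candidates is *inert* if
$$I(\mathbf Z\cup\mathbf T')\ge I(\mathbf Z)/(1+\varepsilon)\quad\text{for every }\mathbf T'\subseteq\mathbf T.$$

**Lemma 1** *Let $p$ be $\varepsilon$-additive under the ancestral definition, with $\varepsilon>0$. Suppose that $X$ and $Y$ are non-adjacent, $\mathbf Z\subseteq\mathbf{An}(\{X,Y\})$, and $I(\mathbf Z)>0$. Then:*

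*(a) every set of candidates disjoint from $\mathbf{An}(\{X,Y\})$ is inert;*

*(b) some probability vector $q$ on the candidates has $q(\mathbf T)<2\varepsilon$ for every inert $\mathbf T$.*

**Theorem 1** *Let $p\in\mathbf{Perfect}(\mathcal G)$ be $\varepsilon$-additive under the ancestral definition.*

*(a) If $0<\varepsilon\le1/(2n)$, a deterministic algorithm succeeds with $O(n^4)$ calls.*

*(b) If $1/(2n)<\varepsilon\le1/8$, a randomized algorithm that is given $\varepsilon$ succeeds with probability at least $2/3$ using $O\big((1/\varepsilon)^{9\varepsilon n}\,n^3\log n\big)$ calls.*

**Proof:** For each pair, a *run* starts from $\mathbf Z=\emptyset$ and adds one candidate at a time, until $I(\mathbf Z)=0$ or no candidate remains. For an adjacent pair, no run reaches zero. For a non-adjacent pair, a run that adds only members of $\mathbf{An}(\{X,Y\})$ must reach zero, because Lemma 1(b) guarantees a candidate whenever $I(\mathbf Z)>0$.

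(a) Add the candidate $V$ that minimizes $I(\mathbf Z\cup V)$. In Lemma 1(b), some candidate has probability at least $1/n\ge2\varepsilon$, and so is not inert. The minimizer is then not inert either, and by Lemma 1(a) it is an ancestor. Each run takes $O(n^2)$ calls.

(b) Let $k=\lceil4\varepsilon n\rceil\le6\varepsilon n$. At each step, query $I(\mathbf Z\cup\mathbf T)$ for all sets $\mathbf T$ of at most $k$ candidates. This takes at most $(en/k)^k\le(1/\varepsilon)^{6\varepsilon n}$ calls. By linear programming, find a probability vector $q$ with $q(\mathbf T)\le2\varepsilon$ for all inert sets of size at most $k$, and abandon the run if none exists. Let $\mathbf H=\{V:q(V)>1/(2n)\}$, so that $q(\mathbf H)\ge1/2$. Add a member of $\mathbf H$ drawn with probability proportional to $q$.

Suppose that the pair is non-adjacent and only ancestors have been added so far. Then $q$ exists by Lemma 1(b). The set $\mathbf H$ contains fewer than $k$ non-ancestors, since $k$ of them would form an inert set of probability greater than $2\varepsilon$. Their total probability is therefore at most $2\varepsilon$, and the step picks a non-ancestor with probability at most $4\varepsilon$.

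A run thus finds a separating set with probability at least $(1-4\varepsilon)^n\ge2^{-8\varepsilon n}$. We make $\lceil2^{8\varepsilon n}\ln(3n^2)\rceil$ runs per pair and take a union bound. The stated number of calls follows from $2^{8\varepsilon n}\le(1/\varepsilon)^{3\varepsilon n}$. ■

### 3.2 Why Learning is Hard for Larger Error

We use the graphs that CM give as the worst case for independence oracles. The variables are $A$, $B$, and a set $\mathbf U$ of size $m=n-2$. For $\mathbf Y\subseteq\mathbf U$, put $\mathbf X=\mathbf U\setminus\mathbf Y$. Order the variables with $\mathbf X$ first, then $A$ and $B$, then $\mathbf Y$. The DAG $\mathcal G_{\mathbf Y}$ has every forward edge except $A\to B$. Its only d-separation is that of $A$ and $B$ given $\mathbf X$, so different sets $\mathbf Y$ give inequivalent DAGs.

The difficulty is to prevent exact information values from revealing $\mathbf Y$. The next lemma gives us the control we need.

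**Lemma 2** *Fix $\varepsilon>0$ and a finite family of functions $g$ from the subsets of $\mathbf U$ to the non-negative integers. There are distributions $p_g$ and a number $D>0$ such that:*

*(a) $Inf_{p_g}(A;B|\mathbf S)=g(\mathbf S)$ for all $\mathbf S\subseteq\mathbf U$;*

*(b) for every other pair of variables and every conditioning set, the information lies in $[D,(1+\varepsilon)D]$;*

*(c) the answer to any oracle call depends on $g$ only through its values on at most four sets, which are determined by the call.*

If $g$ vanishes at $\mathbf X$ and nowhere else, then (a) and (b) imply $p_g\in\mathbf{Perfect}(\mathcal G_{\mathbf Y})$.

**Theorem 2** *Let $n\ge3$ and $0<\varepsilon\le1$. A randomized algorithm needs at least $2^k/6-1/4$ calls in the worst case if it succeeds with probability at least $2/3$ on*

*(a) all perfect distributions that are $\varepsilon$-additive under both the simple and ancestral definitions, where $k=\big\lfloor\varepsilon(n-2)/(20\ln(4/\varepsilon))\big\rfloor$; or*

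*(b) all perfect distributions that are $\varepsilon$-monotone under all three definitions, where $k=n-2$.*

**Proof:** (a) We may assume $k\ge1$. Let $\beta=(1+\varepsilon/4)^{1/k}$. We have $k\le m/4$, and $\ln(1+\varepsilon/4)\ge\varepsilon/5$ gives $\beta^{m/4}\ge4/\varepsilon$. Choose $\mathbf Y$ uniformly among the $k$-element subsets of $\mathbf U$.

For each non-empty subset $\{T_1,\dots,T_r\}$ of $\mathbf X$, listed in order, give weight $(\beta-1)^r$ to the path $A\leftarrow T_1\to\cdots\to T_r\to B$. Give weight $1$ to $A\to Y_1\leftarrow B$, where $Y_1$ is the first member of $\mathbf Y$. All other paths between $A$ and $B$ get weight zero. Under either definition, the active weight given $\mathbf S$ is
$$F(\mathbf S)=\beta^{|\mathbf X\setminus\mathbf S|}-\mathbb 1[\mathbf S\cap\mathbf Y=\emptyset],$$
which vanishes only at $\mathbf S=\mathbf X$.

Write $u=|\mathbf U\setminus\mathbf S|$, and call $\mathbf S$ *revealing* if $u<m/2$ and $\mathbf S\cap\mathbf Y=\emptyset$. Any fixed $\mathbf S$ is revealing with probability at most $2^{-k}$. If $\mathbf S$ is not revealing, then
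$$F(\mathbf S)\le\beta^u\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,F(\mathbf S)\le(1+2\varepsilon/3)\,F(\mathbf S).\tag{1}$$
Indeed, $u-k\le|\mathbf X\setminus\mathbf S|\le u$. If the indicator equals one, then $|\mathbf X\setminus\mathbf S|=u-k\ge m/4$, so subtracting it loses at most a fraction $\varepsilon/4$.

For a large constant $\Lambda$, let $g_0(\mathbf S)=\lceil\Lambda\beta^u\rceil$. Let $g_{\mathbf Y}$ equal $\lceil\Lambda F\rceil$ on revealing sets and $g_0$ elsewhere. By (1), a sufficiently large $\Lambda$ gives $\Lambda F\le g_{\mathbf Y}\le(1+\varepsilon)\Lambda F$ everywhere. Apply Lemma 2 to $g_0$ and all the $g_{\mathbf Y}$. Each $p_{g_{\mathbf Y}}$ is in $\mathbf{Perfect}(\mathcal G_{\mathbf Y})$. It is also $\varepsilon$-additive: multiply the weights above by $\Lambda$, give each single edge weight $D$, and give all remaining paths weight zero.

Consider an algorithm that makes at most $Q$ calls, and fix its random choices. Run it on $p_{g_0}$ for at most $Q$ calls. The answers depend on the values of $g_0$ on at most $4Q$ sets. Unless one of these sets is revealing, the run on $p_{g_{\mathbf Y}}$ is identical, and its output is correct for at most one $\mathbf Y$. The success probability is therefore at most
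$$4Q\,2^{-k}+\binom mk^{-1}\le(4Q+1)2^{-k},$$
and the bound follows.

(b) Choose $\mathbf Y$ uniformly among all subsets of $\mathbf U$. Take $g_0=1$ and $g_{\mathbf Y}(\mathbf S)=\mathbb 1[\mathbf S\ne\mathbf X]$. Then $p_{g_{\mathbf Y}}$ is perfect, and the non-zero information values of each pair agree to within a factor $1+\varepsilon$. It is therefore $\varepsilon$-monotone under every definition. On any fixed set, $g_{\mathbf Y}$ differs from $g_0$ with probability $2^{-m}$, so the same argument applies. ■

Under ancestral additivity, the number of calls needed is thus polynomial for $\varepsilon=O(1/n)$ and superpolynomial for $\varepsilon=\omega(\log^2n/n)$. Monotonicity alone requires exponentially many calls for every $\varepsilon>0$, although CM show that $O(n^2)$ suffice at $\varepsilon=0$.

## 4 The Relaxed Assumptions are Consistent

Theorem 1 would be of little interest if its hypothesis, like MDF, excluded nearly every DAG. In this section, we show that it excludes none. We begin with an example.

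### 4.1 A Simple Example

Consider the graph in Figure 1 of CM, which has edges $A\to C\leftarrow B$ and $C\to D$. It has a chain, so no perfect distribution satisfies MDF.

Fix a positive integer $M$, and use independent fair bits as follows. The endpoints of each edge share $M^2$ bits. Each of the sets $\{A,C,D\}$ and $\{B,C,D\}$ shares $M$ bits. Finally, $A$ stores a bit $a$, $B$ stores a bit $b$, and both $C$ and $D$ store $a\oplus b$. Table 1 lists the resulting information values.

| Pair | Non-zero values | Zero when the conditioning set |
|---|---|---|
| $A,C$ or $B,C$ | $M^2,\ M^2+M,\ M^2+M+1$ | (never zero) |
| $C,D$ | $M^2,\ M^2+M+1,\ M^2+2M+1$ | (never zero) |
| $A,D$ or $B,D$ | $M,\ M+1$ | contains $C$ |
| $A,B$ | $1$ | is empty |

*Table 1: Information values over all conditioning sets.*

The distribution is perfect, and the values in each row agree to within a factor $(1+1/M)^2$. The violation of MDF can therefore be made as small as we like. No Gaussian distribution behaves in this way.

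**Proposition 1** *No non-degenerate Gaussian distribution on four scalar variables is both perfect with respect to this graph and $1$-monotone under the simple definition.*

### 4.2 Compatibility with Faithfulness on Every DAG

We generalize the example by building one component for each simple path. Distributions supported on a path, and products of such distributions, are familiar from completeness proofs for d-separation (Geiger and Pearl, 1990; Meek, 1995). Here we must also control the dependence that a component creates between other pairs of variables, or when its path is inactive. We will show that such dependence is always accompanied by an active path that comes earlier in a fixed order.

The *type* of a simple path is the pair (number of colliders, number of edges), and we order types lexicographically. For a simple path $\pi$ and any variable $V$, let $L_\pi(V)$ consist of the colliders of $\pi$ that lie in $\mathbf{An}(V)$, together with $V$ itself if it lies on $\pi$. Let $L_\pi(\mathbf Z)$ be the union of these sets over $V\in\mathbf Z$. A collider of $\pi$ is then in $L_\pi(\mathbf Z)$ exactly when it is in $\mathbf{An}(\mathbf Z)$, and a non-collider exactly when it is in $\mathbf Z$.

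**Definition 4 (Linking)** *A simple path $\pi$, with any endpoints,* links *$X$ and $Y$ given $\mathbf Z$ if there are*
$$U\in L_\pi(X)\setminus L_\pi(\mathbf Z)\quad\text{and}\quad V\in L_\pi(Y)\setminus L_\pi(\mathbf Z),$$
*possibly equal, such that each variable strictly between $U$ and $V$ on $\pi$ is in $L_\pi(\mathbf Z)$ if and only if it is a collider of $\pi$.*

**Lemma 3** *(a) Every path in $Active^a(X;Y|\mathbf Z)$ links $X$ and $Y$ given $\mathbf Z$.*

*(b) If $\pi$ links $X$ and $Y$ given $\mathbf Z$, then $Active^s(X;Y|\mathbf Z)$ contains either $\pi$ or a path of strictly smaller type.*

We can now prove our main result.

**Theorem 3** *For every DAG $\mathcal G$ there are finite state spaces, depending only on $\mathcal G$, with the following property. For every $\varepsilon>0$, a non-empty open set of Bayesian-network parameters yields distributions that are*

- *in $\mathbf{Perfect}(\mathcal G)$,*
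- *$\varepsilon$-additive under both the simple and ancestral definitions, and hence*
- *$\varepsilon$-monotone under all three definitions.*

**Proof:** We may assume that $\varepsilon\le1$ and that $\mathcal G$ has an edge. Isolated variables receive private fair bits and play no further part. Let $\eta=\varepsilon/3$, and let $N$ be the number of simple paths with at least one edge.

*The components.* Regard each such path $\pi$ as a DAG, with its edges directed as in $\mathcal G$. Give each parentless node $U$ of $\pi$ a string $\xi^\pi_U$ of $m_\pi$ independent Bernoulli($\theta_\pi$) bits, where $0<\theta_\pi<1$. At every other node of $\pi$, let $\xi^\pi_U$ be the bitwise sum modulo two of the strings at its parents on $\pi$. Different paths use independent bits.

Let $H(\pi)$ be the entropy of the whole component. Then $H(\pi)\le n\,m_\pi h(\theta_\pi)$, where $h$ is the binary entropy function. Let $w(\pi)$ be the information between the two endpoint strings given all the collider strings. Given the collider strings, each endpoint string determines the other, but neither is determined. Hence $0<w(\pi)\le H(\pi)$, and $w(\pi)=m_\pi$ if $\theta_\pi=1/2$. We require that
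$$H(\pi)\le\frac\eta N\,w(\sigma)\quad\text{whenever $\sigma$ has smaller type than $\pi$.}\tag{2}$$
To achieve this, take every $m_\pi=1$ and choose the $\theta_\pi$ in increasing order of type, each sufficiently small.

Each variable $V$ of $\mathcal G$ stores $\xi^\pi_U$ for every $\pi$ and every $U\in L_\pi(V)$. Call the resulting distribution $p$. Its state spaces do not depend on $\varepsilon$.

*The Markov property.* Generate the variables in a topological order. If $V$ stores $\xi^\pi_U$ with $U\ne V$, then $U$ is a collider of $\pi$ and a proper ancestor of $V$. Some parent of $V$ is then a descendant of $U$, or $U$ itself, and $V$ copies the string from that parent. Each string $\xi^\pi_V$ is either fresh or computed from strings stored by parents of $V$. Thus $p$ is Markov with respect to $\mathcal G$.

*The information values.* Fix $X$, $Y$ and $\mathbf Z$, and omit them from the notation for active sets. By Fact 2,
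$$Inf_p(X;Y|\mathbf Z)=\sum_\pi Inf\big(\xi^\pi_{L_\pi(X)};\,\xi^\pi_{L_\pi(Y)}\,\big|\,\xi^\pi_{L_\pi(\mathbf Z)}\big).$$
There are three kinds of terms.

1. If $\pi$ does not link $X$ and $Y$, then $L_\pi(X)\setminus L_\pi(\mathbf Z)$ and $L_\pi(Y)\setminus L_\pi(\mathbf Z)$ are disjoint. They are also d-separated by $L_\pi(\mathbf Z)$ in the DAG $\pi$, whose colliders have no children. The component is Markov with respect to $\pi$, so the term is zero.
2. If $\pi\in Active^s$, then $L_\pi(\mathbf Z)$ is exactly the set of colliders of $\pi$. Removing it from $L_\pi(X)$ and $L_\pi(Y)$ leaves $\{X\}$ and $\{Y\}$, so the term is $w(\pi)$.
3. If $\pi$ links $X$ and $Y$ but is not in $Active^s$, the term is at most $H(\pi)$. By Lemma 3(b) and (2), $H(\pi)\le(\eta/N)\,w(Active^s)$.

By Lemma 3(a), every path in $Active^a\setminus Active^s$ is of the third kind, so its weight obeys the same bound. Summing gives
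$$\frac{w(Active^a)}{1+\eta}\le w(Active^s)\le Inf_p(X;Y|\mathbf Z)\le(1+\eta)\,w(Active^s)\le(1+\eta)\,w(Active^a).\tag{3}$$
All weights are positive, so $p$ is faithful. Because $(1+\eta)^2<1+\varepsilon$, dividing the weights by a constant slightly larger than $1+\eta$ gives $\varepsilon$-additivity under both definitions. The resulting inequalities are strict whenever $X$ and $Y$ are not d-separated.

*Openness.* Information is continuous in the parameters, so these finitely many strict inequalities persist in a neighborhood of $p$. For d-separated variables, the information is zero for all parameter values. ■

In particular, the distributions can be taken strictly positive, and they have positive probability under any prior with a positive density.

### 4.3 The Cost of Compatibility

The construction uses dependences of very different sizes. To see whether this is necessary, define the *margin* of $p$ to be the smallest positive value of $Inf_p(X;Y|\mathbf Z)$ divided by the largest value, over all $X$, $Y$ and $\mathbf Z$. Our tool is a quantitative form of the chain-rule argument of CM.

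**Lemma 4** *Let $p$ be $\varepsilon$-monotone under the compound definition, and let $\gamma=\varepsilon/(1+\varepsilon)$. If $T\notin\mathbf{An}(\mathbf W\cup\{X,Y\})$ and $Inf_p(X;T|\mathbf W\cup Y)=0$, then*
$$Inf_p(X;T|\mathbf W)\le\gamma\,Inf_p(X;Y|\mathbf W).$$

Applying the lemma along a single directed path gives an exponent linear in $n$. We obtain a quadratic exponent by using the same directed path once for each of many colliders.

**Theorem 4** *Let $n\ge4$ and $0<\varepsilon\le1$.*

*(a) There is a DAG on $n$ variables on which every perfect distribution that is $\varepsilon$-monotone, under either the simple or the compound definition, has margin at most*
$$\varepsilon^{\lfloor n(n-1)/6\rfloor-1}.$$

*(b) Every DAG on $n$ variables with at least one edge has a distribution with the three properties of Theorem 3 and margin at least*
$$c_n\,\varepsilon^{\lfloor(n+1)^2/4\rfloor-2}.$$
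*Here $c_n>0$ depends only on $n$, and the state spaces may depend on $\varepsilon$.*

**Proof:** (a) It suffices to treat the compound definition. Let $k=\lfloor n/3\rfloor$ and $m=n-k-1$, so that $m>k$. The variables are $U_0,\dots,U_k$ and $C_1,\dots,C_m$. The edges are
$$C_1\to C_2\to\cdots\to C_m\qquad\text{and}\qquad U_{j-1}\to C_j\leftarrow U_j\quad(1\le j\le k).$$
Write $\mathbf C_j=\{C_1,\dots,C_j\}$, with $\mathbf C_0=\emptyset$. For $1\le j\le k$, put
$$\mathbf W_j=\mathbf C_{j-1}\cup\{U_j,\dots,U_k\},\qquad J_j=Inf_p(U_0;U_j|\mathbf C_j).$$
By faithfulness, $J_k>0$. By the Markov property,
$$\{U_j,\dots,U_k\}\text{ is independent of }\{U_0,\dots,U_{j-1}\}\cup\mathbf C_{j-1}.\tag{4}$$

By Fact 1, a compound active path between $U_0$ and $U_j$ given $\mathbf C_j$ avoids $C_m$. Its colliders are ancestors of $C_m$, so it remains active when $C_j$ is replaced by $C_m$ in the conditioning set. Monotonicity, the chain rule and (4) now give
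$$\begin{aligned}
J_j&\le(1+\varepsilon)\,Inf_p(U_0;U_j|\mathbf C_{j-1}\cup C_m)\\
&\le(1+\varepsilon)\,Inf_p(U_0;\{C_m,U_j,\dots,U_k\}|\mathbf C_{j-1})\\
&=(1+\varepsilon)\,Inf_p(U_0;C_m|\mathbf W_j).
\end{aligned}$$

For $j\le i<m$, the set $\mathbf W_j\cup C_i$ contains every parent of $C_{i+1}$, and neither its members nor $U_0$ descend from $C_{i+1}$. Lemma 4 therefore applies with $(X,Y,T)=(U_0,C_i,C_{i+1})$. Iterating,
$$Inf_p(U_0;C_m|\mathbf W_j)\le\gamma^{m-j}\,Inf_p(U_0;C_j|\mathbf W_j).$$
For $j\ge2$, the lemma applies in the same way to $(U_0,U_{j-1},C_j)$. Using (4) again,
$$Inf_p(U_0;C_j|\mathbf W_j)\le\gamma\,Inf_p(U_0;U_{j-1}|\mathbf W_j)=\gamma J_{j-1}.$$

Since $(1+\varepsilon)\gamma=\varepsilon$ and $\gamma\le\varepsilon$, we obtain
$$J_1\le\varepsilon^{m-1}\,Inf_p(U_0;C_1|\mathbf W_1),\qquad J_j\le\varepsilon^{m-j+1}J_{j-1}\quad(2\le j\le k).$$
The exponents sum to $kn-(3k^2+k)/2-1$. For each residue of $n$ modulo three, this equals $\lfloor n(n-1)/6\rfloor-1$.

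(b) A simple path with $k$ colliders and $\ell\ge1$ edges has $2k\le\ell\le n-1$. The number of possible types is therefore
$$t=n-1+\lfloor(n-1)^2/4\rfloor=\lfloor(n+1)^2/4\rfloor-1.$$
Number the types $1,\dots,t$ in increasing order, and let $M=\lceil3nN/\varepsilon\rceil$. In the proof of Theorem 3, take $\theta_\pi=1/2$ and $m_\pi=M^{t-r}$ for paths of the $r$th type. Then $w(\pi)=m_\pi$ and $H(\pi)\le n\,m_\pi$, so (2) holds and that proof applies. By (3), every positive information value is at least $1$. Every value is at most $\sum_\pi H(\pi)\le nNM^{t-1}$. Since $M\le4nN/\varepsilon$ and $N$ is bounded in terms of $n$, the result follows. ■

## 5 Discussion

We have shown that the incompatibility of MDF and faithfulness depends on the inequalities being exact. On every DAG, some faithful discrete distributions follow the picture of information flowing along active paths to any desired relative accuracy. With the ancestral definition and accuracy $1/(2n)$, that picture is enough for a greedy algorithm to learn the structure with $O(n^4)$ oracle calls.

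These results do not make the assumption realistic. Cheng et al. conjectured that MDF fails only near unfaithful distributions. On the graphs of Theorem 4(a), it can approximately *hold* only when some dependence is negligible compared with the strongest. With ten variables and $\varepsilon=0.1$, the margin is at most $10^{-14}$. Our bounds count oracle calls and make no claim about sample size.

Several questions remain. Our state spaces are very large, and we do not know whether Theorem 3 holds for binary variables. The leading constant in the exponent of Theorem 4 is determined only between $1/6$ and $1/4$. The exponents in Theorems 1(b) and 2(a) differ by a factor of order $\log^2(1/\varepsilon)$. Finally, we have proved Theorem 1 only for the ancestral definition of an active path.

## Appendix: Proofs

We prove the four lemmas and Proposition 1. We first need a version of Proposition 1 of CM that keeps track of colliders. The proof is their loop-removal argument with a count added.

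**Proposition 2** *If $Active^c(X;Y|\mathbf Z)$ contains a path with $k$ collider positions, then $Active^s(X;Y|\mathbf Z)$ contains a path with at most $k$ colliders.*

**Proof:** Take a shortest compound active path with at most $k$ collider positions. Suppose that some $W$ occurs at positions $i<j$, and delete the loop between them. Only the merged occurrence of $W$ can change status.

If that occurrence is a non-collider, then $W$ was a non-collider at $i$ or $j$, so $W\notin\mathbf Z$. If it is a collider and $W$ was a collider at $i$ or $j$, then $W\in\mathbf{An}(\mathbf Z)$ and the count does not increase. In the remaining case, both end edges of the loop point away from $W$. The first collider inside the loop is then a descendant of $W$, so $W\in\mathbf{An}(\mathbf Z)$. That collider has been deleted, so again the count does not increase.

Each case yields a shorter active path with at most $k$ collider positions, a contradiction. ■

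**Proof of Lemma 1:** Write $f(\mathbf Z)=w(Active^a(X;Y|\mathbf Z))$ and $\mathbf R=\mathbf{An}(\{X,Y\})$. By Fact 1, every path active given $\mathbf Z$ lies inside $\mathbf R$.

(a) Conditioning on a further set $\mathbf T'$ disjoint from $\mathbf R$ blocks none of these paths. Hence
$$I(\mathbf Z\cup\mathbf T')\ge f(\mathbf Z\cup\mathbf T')\ge f(\mathbf Z)\ge I(\mathbf Z)/(1+\varepsilon).$$

(b) Every active path has an interior non-collider. Otherwise, because $X$ and $Y$ are non-adjacent, it would be $X\to C\leftarrow Y$ with $C\in\mathbf R$, and $\mathcal G$ would have a directed cycle. Assign each active path to one of its interior non-colliders, which is a candidate in $\mathbf R$. Let $q(V)$ be the fraction of the weight $f(\mathbf Z)>0$ that is assigned to $V$.

Let $\mathbf T$ be inert and put $\mathbf T'=\mathbf T\cap\mathbf R$, so that $q(\mathbf T')=q(\mathbf T)$. Conditioning on $\mathbf T'$ blocks every path assigned to one of its members. It activates no new path, because $\mathbf{An}(\mathbf Z\cup\mathbf T'\cup\{X,Y\})=\mathbf R$. Therefore
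$$\frac{I(\mathbf Z)}{1+\varepsilon}\le I(\mathbf Z\cup\mathbf T')\le(1+\varepsilon)(1-q(\mathbf T))f(\mathbf Z)\le(1+\varepsilon)(1-q(\mathbf T))I(\mathbf Z).$$
This gives $q(\mathbf T)\le1-(1+\varepsilon)^{-2}<2\varepsilon$. ■

**Proof of Lemma 2:** We add independent components in three stages.

First, for each $\mathbf S_0\subseteq\mathbf U$, take $g(\mathbf S_0)$ copies of the following component. The variable $A$ and the members of $\mathbf S_0$ store independent fair bits, $B$ stores their sum modulo two, and every member of $\mathbf U\setminus\mathbf S_0$ stores the bit of $A$. If $\mathbf S\not\subseteq\mathbf S_0$, then $\mathbf S$ determines the bit of $A$. If $\mathbf S\subsetneq\mathbf S_0$, then the bit of $B$ is independent of the bits of $A\cup\mathbf S$. The component thus contributes $1$ to $Inf(A;B|\mathbf S)$ when $\mathbf S=\mathbf S_0$, and $0$ otherwise. This gives (a). Let $h_g(\mathbf R)$ be the entropy of a set $\mathbf R$ at this stage. It is an integer, because all stored bits are linear functions of independent fair bits.

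Second, we equalize entropies, using the inclusion–exclusion underlying the I-measure of Yeung (1991). Let $\mathcal F$ be the family of non-empty sets that do not contain both $A$ and $B$. A fair bit shared by the members of $\mathbf T\in\mathcal F$ contributes nothing to $Inf(A;B|\mathbf S)$, and it adds $\mathbb 1[\mathbf T\cap\mathbf R\ne\emptyset]$ to the entropy of $\mathbf R$. By Möbius inversion, every integer function of $\mathbf R\in\mathcal F$ is an integer combination of the functions
$$\mathbb 1[\mathbf T\subseteq\mathbf R]=\sum_{\emptyset\ne\mathbf T'\subseteq\mathbf T}(-1)^{|\mathbf T'|+1}\,\mathbb 1[\mathbf T'\cap\mathbf R\ne\emptyset],\qquad\mathbf T\in\mathcal F.$$
There are therefore integers $a_g(\mathbf T)$ such that
$$\sum_{\mathbf T\in\mathcal F}a_g(\mathbf T)\,\mathbb 1[\mathbf T\cap\mathbf R\ne\emptyset]=-h_g(\mathbf R)\quad\text{for all }\mathbf R\in\mathcal F.$$
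Choose one integer $K$ with $K+a_g(\mathbf T)\ge0$ for all $g$ and $\mathbf T$, and let each $\mathbf T\in\mathcal F$ share $K+a_g(\mathbf T)$ fair bits. The entropy of each set in $\mathcal F$ is now the same for every $g$.

Third, let every pair other than $\{A,B\}$ share $D$ further fair bits, where $\varepsilon D$ exceeds the total entropy of the first two stages for every $g$. This gives (b), preserves (a), and keeps the entropies on $\mathcal F$ independent of $g$.

Every non-empty set outside $\mathcal F$ has the form $\mathbf S\cup\{A,B\}$, and its entropy is
$$H(\mathbf S\cup A)+H(\mathbf S\cup B)-H(\mathbf S)-g(\mathbf S).$$
An oracle answer is a signed sum of four entropies, which proves (c). ■

**Proof of Lemma 3:** (a) List the endpoints of $\pi$ and its colliders outside $\mathbf{An}(\mathbf Z)$, in order from $X$ to $Y$. Every listed variable is in $L_\pi(X)\cup L_\pi(Y)$ and outside $L_\pi(\mathbf Z)$. Let $U$ be the last listed variable in $L_\pi(X)$. Because $Y\notin L_\pi(X)$, there is a next listed variable $V$, and it lies in $L_\pi(Y)$. Strictly between $U$ and $V$, every collider is in $\mathbf{An}(\mathbf Z)$ and no non-collider is in $\mathbf Z$, as Definition 4 requires.

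(b) Let $U$ and $V$ be as in Definition 4. If $U$ is a non-collider of $\pi$, then $U=X$. If it is a collider, then $U\in\mathbf{An}(X)\setminus\mathbf{An}(\mathbf Z)$. In both cases there is a directed path from $U$ to $X$, possibly with no edges, that avoids $\mathbf Z$. The same holds for $V$ and $Y$.

Suppose that neither $U$ nor $V$ is a collider. The segment of $\pi$ between them is then a simple active path between $X$ and $Y$. Either it equals $\pi$, or it has fewer edges and no more colliders.

Otherwise, concatenate the reversed directed path from $X$ to $U$, the segment of $\pi$ from $U$ to $V$, and the directed path from $V$ to $Y$. Every position on the two directed parts, including those of $U$ and $V$, is a non-collider outside $\mathbf Z$. Positions strictly inside the segment have the same status as on $\pi$. The result is a compound active path whose colliders are those of $\pi$ strictly between $U$ and $V$. Since $U$ or $V$ is itself a collider of $\pi$, this path has fewer colliders than $\pi$. Proposition 2 then gives a simple active path of smaller type. ■

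**Proof of Lemma 4:** By Fact 1, no path in $Active^c(X;Y|\mathbf W)$ visits $T$, so all of these paths remain active given $\mathbf W\cup T$. Thus $Inf_p(X;Y|\mathbf W\cup T)\ge Inf_p(X;Y|\mathbf W)/(1+\varepsilon)$. Expanding $Inf_p(X;\{Y,T\}|\mathbf W)$ in both orders gives
$$Inf_p(X;T|\mathbf W)=Inf_p(X;Y|\mathbf W)-Inf_p(X;Y|\mathbf W\cup T)\le\gamma\,Inf_p(X;Y|\mathbf W).\qquad ■$$

**Proof of Proposition 1:** Suppose that such a distribution exists. Let $a,b,r\in(0,1)$ be the squared correlations of $C$ with $A$, $B$ and $D$. Let $\phi(x)=-\frac12\log(1-x)$, which is increasing and convex, with $\phi(0)=0$. Then
$$Inf(A;B|D)=\phi\Big(\frac{r^2ab}{(1-ra)(1-rb)}\Big)\le r^2\phi\Big(\frac{ab}{(1-a)(1-b)}\Big)=r^2\,Inf(A;B|C).$$
The two conditioning sets have the same simple active paths, so $r^2\ge1/2$.

The chain rule gives $Inf(A;C|D)=\phi(a)-\phi(ar)$ and $Inf(C;D|A)=\phi(r)-\phi(ar)$. For these two pairs, the only simple path is a single edge, which is always active. Monotonicity therefore requires $2\phi(ar)\le\min(\phi(a),\phi(r))$.

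Put $s=\min(a,r)$ and $t=\max(a,r)$. The requirement says that $(1-st)^2\ge1-s$, and so
$$0\le1-2t+st^2\le1-2t+t^3=(1-t)(1-t-t^2).$$
The right side is negative, because $1>t\ge r\ge1/\sqrt2$. This is a contradiction. ■
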